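# Serving Every Privacy Level from Stored Models: A Ladder Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider trains once, stores a summary of the data, and must later deploy an $(\varepsilon,\delta)$-differentially private model for a value of $\varepsilon$ not known in advance. Yin, Zaheer and Li proposed doing this by merging a few existing models. We determine, up to polylogarithmic factors in risk, what any such procedure can achieve for high-dimensional Lipschitz convex losses. The summary may be any $B$ bits, private or not, and deployment may use unlimited computation and $T$ further gradient passes. Every such procedure is matched, at all privacy levels simultaneously, by a *ladder*: store separately trained private models, pick one, and fine-tune it. The ladder uses no more bits and no more passes. Staying within a factor $C$ of retraining over an accuracy range $R$ therefore takes asymptotically $d\log^2R/(2\log C)$ bits in dimension $d$, for $C$ superpolylogarithmic and $R^{o(1)}$. For Lipschitz mergers of $N$ models, the best possible factor is $R^{1/(N+1)}$, up to logarithms, even for least squares.

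## 1 Introduction

The privacy parameter of a differentially private (DP) model [2] is fixed during training, but the requirement it has to meet can change afterwards. For a mean this causes no difficulty. One stores the mean and adds the appropriate noise on request. For a trained model, the usual remedy is to train again.

Yin, Zaheer and Li [1] asked whether merging can replace this retraining. They analyze the privacy of random selection (RS) and linear combination (LC) of existing models, and they leave more elaborate, data-dependent mergers to future work. Their analysis does not say how close merging can come to the accuracy of retraining. A poor result might be the fault of the accountant, the merger, or the stored models. This paper optimizes over all three and asks: *how much must be stored, and how much computation must be redone, to serve every privacy level nearly as well as retraining?*

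Without privacy, one model is enough, because the most accurate model meets every weaker accuracy demand. With privacy, a stricter target forces the model to lose some of what it knows. We show that, in the worst case, doing so while preserving the rest costs as many bits as storing a new model. The contributions are as follows.

- **An optimality theorem.** Every scheme with $B$ stored bits and $T$ gradient passes is matched by a ladder with the same resources, up to a polylogarithmic factor in risk at every target (Theorem 5.1).
- **The resulting tradeoff.** We find the storage needed to stay within a given factor of retraining, including its leading constant (Corollary 5.3). With only a few models' worth of storage, nearly optimal accuracy requires almost as many passes as training from scratch.
- **The exact exponent for merging $N$ models.** This covers RS, LC, signed combinations and added noise, however the models were trained (Theorem 6.1).

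## 2 Related Work and Preliminaries

**Model Merging.** Weight averaging is mostly used to improve accuracy [3, 4], including for private checkpoints [5] and private task models [6]. The closest work is [1], which introduced merging for a privacy target chosen after training. For additive noise mechanisms, releases at many privacy levels can be generated from a single statistic without loss [7, 8]. Section 7 compares these results with ours.

**Proof Techniques.** The lower bound uses three known ideas. Fingerprinting [12, 13], here in a form based on Stein's identity [14], limits what a private output knows about a mean. Marsden, Sharan, Sidford and Valiant [15] showed that limited memory cannot supply many independent near-null vectors of a random matrix. Taking a maximum over pieces, so that each gradient reveals one piece, goes back to Nemirovski and Yudin [16]. The new step is to show that privacy requirements at different levels force linearly independent outputs.

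**Differential Privacy.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]+\delta$ for every event $S$ whenever $D'$ is obtained from $D$ by replacing one record.

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. A record is a convex loss on $\mathbb B$, with a fixed choice of subgradients of norm at most one. For $D=(\ell_1,\dots,\ell_n)$, put
$$F_D=\frac1n\sum_i\ell_i,\qquad \mathrm{Exc}(\theta)=F_D(\theta)-\min_{\mathbb B}F_D .$$
A *least-squares* record is one of the form $\|G\theta-g\|^2$, for a matrix $G$ and a vector $g$.

Throughout, $n\ge3$, $0<\delta\le1/n$, targets satisfy $0<\varepsilon\le1$, and $\log$ has base two. Write
$$\gamma(\varepsilon)=\frac{\sqrt{d\ln(1/\delta)}}{n\varepsilon},\qquad \Lambda=\lceil1000\log n\rceil,\qquad K=\Lambda^{14}\sqrt{\ln(1/\delta)} .$$
The following guarantee for noisy gradient descent is standard [9, 10].

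**Fact 2.1.** There is a procedure $\mathrm{GD}(\theta_0,h,t,\varepsilon)$ that makes $t\ge1$ gradient passes and returns $\bar\theta\in\mathbb B$ with
$$\mathbb E F_D(\bar\theta)-F_D(\theta')\le h/\sqrt t+6h\gamma(\varepsilon)$$
for every $\theta'\in\mathbb B$ within distance $h$ of $\theta_0$. Two adaptively composed runs with parameter $\varepsilon$ are together $(\varepsilon,\delta)$-DP.

Retraining thus has excess risk $O(\min\{1,\gamma(\varepsilon)\})$. For $\delta=o(1/n)$, no private algorithm improves on this by more than a factor $O(\sqrt{\ln(1/\delta)})$ [9]. We use $\gamma$ as the benchmark.

## 3 Problem Formulation

**Definition 3.1.** A *$(B,T)$-scheme* has two stages, which share a random string $\omega$ independent of the data.

1. *Training* maps $(D,\omega)$ to a summary $s\in\{0,1\}^B$.
2. *Deployment* receives $(s,\omega,\varepsilon)$, makes at most $T$ adaptive gradient passes, and outputs $\theta_\varepsilon\in\mathbb B$. A pass returns the exact loss and subgradient of every record at one chosen point.

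For each $\varepsilon$, the mechanism $D\mapsto\theta_\varepsilon$ must be $(\varepsilon,\delta)$-DP. The *risk curve* of the scheme is $r(\varepsilon)=\sup_D\mathbb E\,\mathrm{Exc}(\theta_\varepsilon)$. For $C\ge1$, the scheme is *$C$-competitive* if $r(\varepsilon)\le C\gamma(\varepsilon)$ for all $\varepsilon$.

**Generality of the Definition.** The case $T=0$ is merging without data access, as in [1], and $T>0$ allows data-dependent merging and fine-tuning. The summary may contain non-private models, correlated checkpoints, or objects that are not models. The string $\omega$ is secret, arbitrarily long, and free to store. Deployment knows the training algorithm. Privacy is required only of each final output separately, and no accountant has to certify it.

## 4 Serving Targets from a Ladder

A ladder is specified by accuracies $\gamma(1)\le b_1<\dots<b_L<1/\sqrt{T+1}$. Put $h_j=b_j\sqrt{T+1}$, and define $e_j$ by $\gamma(e_j)=b_j$.

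> **Algorithm 1: The ladder**
>
> *Training.* For each $j$, run $\mathrm{GD}(0,1,\lceil b_j^{-2}\rceil,e_j)$. Round the result to an $h_j$-net of $\mathbb B$ and store the rounded point $w_j$.
>
> *Deployment at target $\varepsilon$.* Take the smallest $j$ with $b_j\ge\gamma(\varepsilon)$ and output $\mathrm{GD}(w_j,h_j,T,e_j)$. If there is no such $j$, output $\mathrm{GD}(0,1,T,\varepsilon)$. When $T=0$, output the starting point.

The ladder never combines two models.

**Proposition 4.1.** Algorithm 1 is a $(B,T)$-scheme with
$$B\le d\sum_{j=1}^L\log\frac6{b_j\sqrt{T+1}} .$$
Its risk is at most $15b_j$ at targets served by $w_j$, and at most $\sqrt{2/(T+1)}+6\gamma(\varepsilon)$ at the other targets.

### 4.1 Case Study: Mean Estimation

The following informal example explains why merging seems more economical than a ladder, and why that fails in general.

Split $x=(x_1,\dots,x_L)$ into blocks. Block $i$ estimates the mean of a group of $n_i$ records, where $n_1\ll\dots\ll n_L$. Choose $L$ targets so that the $j$th permits learning groups $j,\dots,L$ but not the smaller groups. A single stored vector of means serves them all: erase the forbidden blocks and add noise to the others.

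Now add parameters $y$, and let half of the records penalize violations of $y=Ax$, where $A$ is a random matrix. So many records agree on $A$ that this constraint is no obstacle to private training. However, erasing a block of $x$ now requires correcting $y$, and $A$ is too large to store.

Accuracy and privacy together force the outputs $x^1,\dots,x^L$ to have a triangular pattern of correlations with the group means. They are therefore linearly independent. Hence $Ax^1,\dots,Ax^L$ are $L$ separate pieces of information, each essentially as large as a model.

## 5 Optimality of the Ladder

**Theorem 5.1 (Main theorem).** Suppose $d\ge\Lambda^{14}(T+1)$. For every $(B,T)$-scheme with risk curve $r$, there is a ladder with at most $B$ bits and $T$ passes such that
$$r_{\rm ladder}(\varepsilon)\le30K\max\{r(\varepsilon),\gamma(\varepsilon)\}\qquad\text{for every }\varepsilon\in(0,1].$$

The risk curve is arbitrary. A scheme may concentrate on a few targets and neglect the rest, and some ladder still matches it everywhere.

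The theorem rests on a direct-sum bound for storage. Call a sequence $(\varepsilon_j,a_j)_{j=1}^L$ *separated* if
$$\gamma(\varepsilon_j)\le a_j\le\frac1{K\sqrt{T+1}}\quad(j\le L),\qquad \gamma(\varepsilon_{j+1})\ge Ka_j\quad(j<L).\tag{1}$$
The second condition says that each target is too strict to permit the accuracy demanded at the preceding one.

**Theorem 5.2 (Storage adds across targets).** Suppose $d\ge\Lambda^{14}(T+1)$. If a $(B,T)$-scheme satisfies $r(\varepsilon_j)\le a_j$ along a separated sequence, then
$$B\ge d\sum_{j=1}^L\log\frac1{\Lambda^6a_j\sqrt{T+1}} .$$
If $T=0$ and the scheme is only required to work on least-squares datasets, the same bound holds with $\sqrt{a_j}$ in place of $a_j$.

Let $B^*(C,T)$ be the least storage of a $C$-competitive scheme with $T$ passes. Define
$$R=\frac1{\gamma(1)\sqrt{T+1}},\qquad S(c)=\sum_{j\ge1}\max\Big\{0,\log\frac R{c^j}\Big\}.$$

**Corollary 5.3 (The tradeoff).** If $d\ge\Lambda^{14}(T+1)$ and $C\ge180$, then
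$$d\,S(CK)\le B^*(C,T)\le d\,S(C/90).$$
In particular, when $\log K=o(\log C)$ and $\log C=o(\log R)$,
$$B^*(C,T)=(1+o(1))\,\frac{d\log^2R}{2\log C}.$$

**Fine-Tuning with Little Storage.** Let $R_0=1/\gamma(1)$. One model at the best attainable precision takes about $d\log R_0$ bits, and training it from scratch takes about $R_0^2$ passes. Suppose $d\ge\Lambda^{14}R_0^2$, and a $C$-competitive scheme stores $Nd\log R_0$ bits. Corollary 5.3 implies
$$T+1\ge R_0^2\cdot2^{-2\sqrt{(2N+1)\log R_0\,\log(CK)}}.\tag{2}$$
For fixed $N$ and $CK=R_0^{o(1)}$, this is $R_0^{2-o(1)}$. Some target then costs almost as much as full retraining.

## 6 Limits of Merging $N$ Models

The portfolios in [1] consist of real vectors. Counting them is meaningful only with some restriction on the merger, since one real number can encode the whole dataset. A Lipschitz condition suffices.

An *$N$-model merger with constant $\lambda\ge1$* is a scheme with $T=0$ whose summary is an arbitrary tuple $(w_1,\dots,w_N)\in\mathbb B^N$, subject to
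$$\|\theta_\varepsilon(w,\omega)-\theta_\varepsilon(w',\omega)\|\le\lambda\max_i\|w_i-w_i'\|\qquad\text{for all }w,w',\omega,\varepsilon .$$
RS and LC have $\lambda=1$. This remains true after adding data-independent noise and projecting onto $\mathbb B$. For signed weights, $\lambda$ is governed by their $\ell_1$ norm.

**Theorem 6.1.** Suppose $d\ge\Lambda^{14}$ and $R=1/\gamma(1)>1$. Every $C$-competitive $N$-model merger with constant $\lambda$ satisfies
$$C\ge\frac{R^{1/(N+1)}}{(\lambda K)^2},$$
even if it only has to work on least-squares datasets. Conversely, selecting among $N$ private models and the zero model is $15R^{1/(N+1)}$-competitive for all Lipschitz convex losses.

Up to logarithms, one stored model loses a factor $R^{1/2}$ at some target, two lose $R^{1/3}$, and three lose $R^{1/4}$.

## 7 Comparison with Related Merging and Release Methods

**Limitations of Merging.** The negative results in [1] concern privacy guarantees obtainable without knowing the training algorithms. They leave open whether carefully designed models and mergers could match retraining. Our bounds apply with full knowledge of training, and they use only the definition of privacy. Better RDP or PLD accounting therefore cannot avoid them.

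**Adding Noise After Training.** Multiple release for additive noise [7, 8] and output perturbation for well-conditioned losses [11] serve many targets from one stored vector. Theorem 6.1 shows that this economy does not extend to general least squares at nearly optimal risk. Storing a full Hessian is consistent with our bounds, since it takes as much space as about $d$ models.

**Other Resource Bounds.** Space lower bounds are known for private streaming algorithms [17] and for unlearning [18]. Gradient lower bounds are known for private optimization at one privacy level [19]. Here training has unlimited memory, no record is deleted, and a single target can be served from one stored model. The extra cost comes from not knowing the target in advance.

## 8 Conclus,ion, Limitation, and Future Directions

For high-dimensional convex learning, merging gives at most a polylogarithmic worst-case advantage over keeping separate private models. This remains true when fine-tuning is allowed.

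The results are asymptotic, and the powers of $\Lambda$ are not optimized. They do not exclude useful constant-factor gains, or larger gains on particular datasets. For constant $C$ and $\delta=1/\mathrm{poly}(n)$, a factor of order $\log\log n$ remains between the leading terms of the two storage bounds. It is also open whether the same tradeoff holds for logistic regression, and what the exact dependence on $T$ is for smooth losses.

## Appendix A: Complete Proofs

We use the following standard estimates (see, e.g., [20]).

- For $h\le1$, the ball $\mathbb B$ has an $h$-net with at most $(3/h)^d$ points.
- A ball of radius $t$ in $\mathbb R^q$ has volume at most $(t\sqrt{2\pi e/q})^q$.
- An $a\times b$ standard Gaussian matrix has expected operator norm at most $\sqrt a+\sqrt b$.
- $\Pr[\chi_p^2>2p]\le e^{-p/8}$.

### A.1 Proof of Fact 2.1 and Proposition 4.1

Run projected subgradient descent with Gaussian noise of variance $\sigma^2=36t\ln(1/\delta)/(n\varepsilon)^2$ per coordinate and step size $h/\sqrt{t(1+d\sigma^2)}$. Output the average iterate. The usual stochastic subgradient bound is
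$$h\sqrt{(1+d\sigma^2)/t}\le h/\sqrt t+6h\gamma(\varepsilon).$$

Each averaged subgradient has sensitivity $2/n$. Two runs therefore satisfy $\rho$-zero-concentrated DP with $\rho=4t/(n\sigma)^2=\varepsilon^2/(9\ln(1/\delta))$. By [10], this implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP, and hence $(\varepsilon,\delta)$-DP. This proves Fact 2.1.

In Algorithm 1, $b_j\ge\gamma(\varepsilon)$ implies $e_j\le\varepsilon$, so privacy follows from Fact 2.1. Storing $w_j$ takes at most $\lceil d\log(3/h_j)\rceil\le d\log(6/h_j)$ bits.

Before rounding, the trained model has risk at most $7b_j$. If $T=0$, rounding adds at most $b_j$. If $T\ge1$, take the unrounded model as $\theta'$ in Fact 2.1. The added risk is at most $(\sqrt2+6)b_j$. For the remaining targets, apply Fact 2.1 with $h=1$, or use $\mathrm{Exc}(0)\le1$ when $T=0$. ∎

### A.2 The Hard Datasets

Fix a separated sequence, and assume $d\ge\Lambda^{14}(T+1)$. From (1),
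$$\frac{\sqrt d}n\le a_1<\dots<a_L\le\Lambda^{-14},\qquad a_{j+1}\ge Ka_j .$$
In particular, $L\le\Lambda$ and $d\le n^2$. Condition (1) also gives
$$\varepsilon_j\,n\,a_i\le\Lambda^{-14}\sqrt d\qquad(i<j).\tag{3}$$

Set
$$p=\lfloor d/\Lambda^2\rfloor,\qquad J=\Lambda^2(T+1),\qquad q=\lfloor(d-Lp)/J\rfloor .$$
Since $Lp\le d/\Lambda$, $J\le d/\Lambda^{12}$ and $LT\le J/\Lambda$,
$$p\ge\Lambda^{12},\qquad\sqrt d\le2\Lambda\sqrt p,\qquad q\ge\frac d{2J},\qquad(J-LT)q\ge\Big(1-\frac3\Lambda\Big)d.\tag{4}$$
Write $\theta=(x,y)$, with $x=(x_1,\dots,x_L)\in(\mathbb R^p)^L$ and $y=(y_1,\dots,y_J)\in(\mathbb R^q)^J$. Any leftover coordinates do not enter the losses.

**Mean records.** Independently for each $i\le L$, draw $u_i\sim\mathcal N(0,I_p)$, and then draw $n_i=\lceil\Lambda^7a_in\rceil$ samples $\xi\sim\mathcal N(u_i,I_p)$. Each sample gives the record
$$\tfrac14\|x_i-z(\xi)\|^2,\qquad z(\xi)=\frac{\xi}{\Lambda\max\{2\sqrt p,\|\xi\|\}} .$$
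Let $\bar\xi_i$ and $m_i$ be the averages of $\xi$ and $z(\xi)$ over group $i$. We have $n_i\le2\Lambda^7a_in$, so $\sum_in_i\le n/2$.

**Constraint records.** Independently draw $A\in\mathbb R^{Jq\times Lp}$ with i.i.d. $\mathcal N(0,1/(16d))$ entries, conditioned on $\|A\|\le1$. Before conditioning, $\mathbb E\|A\|\le1/2$, so the condition has probability at least $1/2$. Split $A$ into blocks $A_1,\dots,A_J$ of $q$ rows. The remaining $n_0\ge n/2$ records all equal
$$c(\theta)=\tfrac12\max_{k\le J}\|y_k-A_kx\|.$$
The chosen subgradient is the gradient of the first maximizing term, or zero if the maximum is zero. In the least-squares version, use $c(\theta)=\frac14\|y-Ax\|^2$ instead.

All records are convex and have subgradients of norm at most one on $\mathbb B$. Put $m=(m_1,\dots,m_L)$. The point $(m,Am)$ has squared norm at most $2L/\Lambda^2<1$, and it minimizes every group's loss and $c$ simultaneously. Hence
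$$\mathrm{Exc}(\theta)=\sum_{i=1}^L\frac{n_i}{4n}\|x_i-m_i\|^2+\frac{n_0}n\,c(\theta).\tag{5}$$

### A.3 Different Targets Force Independent Outputs

We first prove the required form of the fingerprinting inequality.

**Lemma A.1.** Let $u\sim\mathcal N(0,I_p)$ and, given $u$, let $\xi_1,\dots,\xi_k$ be i.i.d. $\mathcal N(u,I_p)$. Let $v$ be an $(\varepsilon,\delta)$-DP function of the samples, with $\|v\|\le1$ and $\varepsilon\le1$. Then
$$\mathbb E|\langle v,u\rangle|\le2+2k(\varepsilon+\delta\sqrt p).$$

*Proof.* Put $W=\langle v,u\rangle$. Given the samples and $v$, the law of $u$ is $\mathcal N\big(\sum_l\xi_l/(k+1),\,I_p/(k+1)\big)$. Gaussian integration by parts gives
$$\mathbb E\Big[\tanh(W)\Big\langle v,(k+1)u-\sum_l\xi_l\Big\rangle\Big]=\mathbb E\big[\tanh'(W)\|v\|^2\big]\le1 .$$
Since $|W|\le W\tanh W+1$, it follows that
$$\mathbb E|W|\le2+\sum_l\mathbb Ef_l(v),\qquad f_l(w):=\tanh(\langle w,u\rangle)\,\langle w,\xi_l-u\rangle .$$

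Let $v'$ be the output when $\xi_l$ is replaced by a fresh sample. The vector $\xi_l-u$ is standard Gaussian and independent of $(v',u)$. Thus $\mathbb Ef_l(v')=0$ and $\mathbb E|f_l(v')|\le1$.

Condition on $u$ and both datasets, and apply DP to the positive and negative parts of $f_l$. Both parts are bounded by $\|\xi_l-u\|$. Averaging gives
$$\mathbb Ef_l(v)\le\mathbb Ef_l(v')+(e^\varepsilon-1)\,\mathbb E|f_l(v')|+2\delta\,\mathbb E\|\xi_l-u\|\le2\varepsilon+2\delta\sqrt p .\qquad∎$$

Now train once on the hard dataset and deploy the same summary at all $L$ targets. Write $\theta^j=(x^j,y^j)$ for the output at $\varepsilon_j$, and let $X$ be the matrix with columns $x^1,\dots,x^L$.

**Lemma A.2.** Suppose that each $\theta^j$ is $(\varepsilon_j,\delta)$-DP and has expected excess risk at most $a_j$. Then, with probability at least $1/2$,
$$\sigma_{\min}(X)\ge\frac1{16\Lambda}\qquad\text{and}\qquad\mathrm{Exc}(\theta^j)\le10\Lambda a_j\ \text{ for all }j .$$

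*Proof.* Define the $L\times L$ matrix
$$M_{ij}=\frac{2\Lambda}{\sqrt p}\langle u_i,x_i^j\rangle .$$
Consider four events.

(a) *For all $j$, $\mathrm{Exc}(\theta^j)\le10\Lambda a_j$.* By Markov's inequality, this fails with probability at most $1/10$.

(b) *All $u_i$ and all samples have norm at most $2\sqrt p$.* This fails with probability at most $2ne^{-p/8}$.

(c) *For all $i$, $|\langle u_i,\bar\xi_i\rangle/p-1|\le1/(8\Lambda)$.* Each ratio has mean one and variance at most $3/p$. By Chebyshev's inequality, this fails with probability at most $192\Lambda^3/p$.

(d) *For all $i<j$, $|M_{ij}|\le1/(4\Lambda)$.* Fix the records outside group $i$ and apply Lemma A.1 to $x_i^j$. By (3) and (4), $n_i\varepsilon_j\le4\Lambda^{-6}\sqrt p$. Also $n_i\delta\le n_i/n\le2\Lambda^{-7}$. Therefore
$$\mathbb E|M_{ij}|\le4\Lambda^{-5}+16\Lambda^{-5}+8\Lambda^{-6}\le21\Lambda^{-5}.$$
By Markov's inequality and a union bound, (d) fails with probability at most $84/\Lambda^2$.

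Since $p\ge\Lambda^{12}$ and $\Lambda\ge1000\log n$, the four failure probabilities sum to less than $1/2$. Assume that all four events hold.

For $i\ge j$, we have $n_i/n\ge\Lambda^7a_j$. Then (5) and (a) give $\|x_i^j-m_i\|\le\sqrt{40}\,\Lambda^{-3}$. By (b), $m_i=\bar\xi_i/(2\Lambda\sqrt p)$. Using (b) and (c),
$$|M_{ij}-1|\le4\Lambda\|x_i^j-m_i\|+\frac1{8\Lambda}\le\frac1{4\Lambda}.$$

Together with (d), this shows that $M$ is within operator norm $L/(4\Lambda)\le1/4$ of the matrix $(\mathbf 1_{i\ge j})$. The inverse of that matrix is the identity minus a shift, and has norm at most two. Hence $\sigma_{\min}(M)\ge1/4$.

Finally, $M=(2\Lambda/\sqrt p)\,U^\top X$, where the $i$th column of $U$ is $u_i$ placed in block $i$. These columns are orthogonal, so $\|U\|\le2\sqrt p$. Thus $\sigma_{\min}(X)\ge1/(16\Lambda)$. ∎

### A.4 Independent Outputs Cannot Be Compressed

The next lemma does not use privacy. In the least-squares version it is used only with $T=0$.

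**Lemma A.3.** Let $t_j\ge1/n$ satisfy $\Lambda^6t_j\sqrt{T+1}\le1$. Consider a procedure that receives $B$ data-dependent bits and a data-independent string $\omega$, makes at most $LT$ passes, and outputs $\theta^1,\dots,\theta^L$. Suppose that, with probability at least $1/2$ on the hard dataset,
$$\sigma_{\min}(X)\ge\frac1{32\Lambda},\qquad\|y_k^j-A_kx^j\|\le50\Lambda t_j\ \text{ for all }j,k.\tag{6}$$
Then
$$B\ge d\sum_j\log\frac1{\Lambda^6t_j\sqrt{T+1}} .$$

*Proof.* Work with the unconditioned Gaussian law of $A$. The event that $\|A\|\le1$ and (6) holds has probability at least $1/4$. We bound its probability for fixed $\omega$ and fixed mean records.

For $s\in\{0,1\}^B$ and $\kappa\in[J]^{LT}$, define a simulated execution as follows. Supply the bits $s$. On the $l$th pass, answer for the mean records correctly, and answer for the constraint records as if block $\kappa_l$ attained the maximum. Stop after at most $LT$ passes.

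The real execution coincides with one of these $2^BJ^{LT}$ simulations. For fixed $(s,\kappa)$, the simulated outputs depend on $A$ only through the blocks named in $\kappa$. Condition on those blocks. The outputs are now fixed, while at least $J-LT$ blocks remain independent and Gaussian.

If the singular value condition in (6) fails, the simulation fails. Otherwise, for each remaining block $k$, the $q$ rows of $A_kX$ are independent with law $\mathcal N(0,X^\top X/(16d))$. Their joint density is at most
$$\big(128\Lambda\sqrt{d/(2\pi)}\big)^{qL}.$$
Condition (6) confines the $j$th column of $A_kX$ to a fixed ball of radius $50\Lambda t_j$. By the volume bound, the probability that it holds for block $k$ is at most
$$\prod_j\Big(6400\sqrt e\,\Lambda^2t_j\sqrt{d/q}\Big)^q\le\prod_j\beta_j^{\,q},\qquad\beta_j:=\Lambda^5t_j\sqrt{T+1}.$$
Here we used $d/q\le2\Lambda^2(T+1)$ and $6400\sqrt{2e}\le\Lambda^2$. Note that $1/n\le\beta_j\le1$.

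Multiply over the remaining blocks, apply (4), and take a union bound over simulations:
$$\frac14\le2^BJ^{LT}\prod_j\beta_j^{(1-3/\Lambda)d}.$$
Taking logarithms,
$$B\ge d\sum_j\log\frac1{\beta_j}-\frac{3dL\log n}\Lambda-LT\log J-2 .$$
Each subtracted term is at most $dL/3$. For the second, use $T\le d/\Lambda^{14}$ and $\log J\le\log d\le2\log n\le\Lambda$. Thus $B\ge d\sum_j\log(1/(2\beta_j))$, which implies the claim. ∎

### A.5 Proof of Theorem 5.2

The $L$ deployments share one $B$-bit summary and make at most $LT$ passes in total. On the event of Lemma A.2, equation (5) gives $\|y_k^j-A_kx^j\|\le40\Lambda a_j$ for all $j,k$. Apply Lemma A.3 with $t_j=a_j$.

In the least-squares version, (5) instead gives
$$\|y^j-Ax^j\|\le\sqrt{80\Lambda a_j}.\tag{7}$$
Apply Lemma A.3 with $T=0$ and $t_j=\sqrt{a_j}\le\Lambda^{-7}$. ∎

### A.6 Proof of Theorem 5.1

Put $\bar r=\max\{r,\gamma\}$ and $E_1=(0,1]$. Given $E_j$, define
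$$a_j=2\inf_{\varepsilon\in E_j}\bar r(\varepsilon),$$
and choose $\varepsilon_j\in E_j$ with $\bar r(\varepsilon_j)\le a_j$. If $Ka_j\sqrt{T+1}\ge1$, stop and set $L=j-1$. Otherwise put
$$b_j=Ka_j,\qquad E_{j+1}=\{\varepsilon:\gamma(\varepsilon)>b_j\}.$$
Since $a_{j+1}\ge2Ka_j$, the process stops. By construction, $(\varepsilon_j,a_j)_{j\le L}$ is separated and $r(\varepsilon_j)\le a_j$.

Use the ladder with accuracies $b_1,\dots,b_L$, which stores nothing if $L=0$. By Proposition 4.1 and Theorem 5.2, its storage is at most
$$d\sum_{j\le L}\log\frac6{Ka_j\sqrt{T+1}}\le d\sum_{j\le L}\log\frac1{\Lambda^6a_j\sqrt{T+1}}\le B .$$

A target in $E_j\setminus E_{j+1}$, for $j\le L$, is served by $w_j$ with risk at most $15Ka_j\le30K\bar r(\varepsilon)$. For a target in $E_{L+1}$, the stopping condition gives
$$1/\sqrt{T+1}\le Ka_{L+1}\le2K\bar r(\varepsilon).$$
Its risk is therefore at most $2\sqrt2K\bar r(\varepsilon)+6\gamma(\varepsilon)\le30K\bar r(\varepsilon)$. ∎

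### A.7 Proof of Corollary 5.3 and Inequality (2)

*Lower bound.* For every $j\ge1$ with $(CK)^j\le R$, take
$$\varepsilon_j=(CK)^{1-j},\qquad a_j=C\gamma(\varepsilon_j).\tag{8}$$
Then $\gamma(\varepsilon_{j+1})=Ka_j$ and $Ka_j\sqrt{T+1}=(CK)^j/R\le1$. The sequence is separated, and Theorem 5.2 gives $B\ge d\,S(CK)$.

*Upper bound.* Define $b_j=\gamma(1)(C/15)^j$ for $j\ge0$. Store the levels $j=1,\dots,L$ for which $(C/15)^j<R$. By Proposition 4.1, the storage is at most
$$d\sum_{j\le L}\log\frac{6R}{(C/15)^j}\le d\,S(C/90).$$
A target served by $w_j$ has $\gamma(\varepsilon)\ge b_{j-1}$, so its risk is at most $15b_j\le C\gamma(\varepsilon)$. Any other target has $\gamma(\varepsilon)\ge b_L$ and $1/\sqrt{T+1}\le b_{L+1}$. Its risk is at most $(\sqrt2\,C/15+6)\gamma(\varepsilon)\le C\gamma(\varepsilon)$.

*Asymptotics.* For $R\ge1$ and $c>1$, comparison of the sum with an integral gives
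$$\frac{\log^2R}{2\log c}-\frac{\log R}2\le S(c)\le\frac{\log^2R}{2\log c}.$$
This proves the asymptotic formula.

Inequality (2) is immediate when $T+1\ge R_0^2$. Otherwise the corollary applies, and $S(CK)\le N\log R_0$. Hence $\log^2R\le(2N+1)\log R_0\log(CK)$. Substituting $R=R_0/\sqrt{T+1}$ gives (2). ∎

### A.8 Proof of Theorem 6.1

*Lower bound.* Put $L=N+1$. If $(CK)^L>R$, the claim holds. Otherwise (8) defines a separated sequence of length $L$. Use its least-squares hard dataset, and put $t=\sqrt{a_L}\le\Lambda^{-7}$.

Lemma A.2 does not depend on how the summary is represented, so it applies to the given merger. With probability at least $1/2$, we have $\sigma_{\min}(X)\ge1/(16\Lambda)$ and (7).

Round each stored vector to a $(t/\lambda)$-net of $\mathbb B$, and rerun all deployments with the same $\omega$. The rounded summary takes at most $Nd\log(6\lambda/t)$ bits, and each output moves by at most $t$. On the same event, the new outputs satisfy
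$$\sigma_{\min}(X)\ge\frac1{16\Lambda}-t\sqrt L\ge\frac1{32\Lambda},\qquad\|y^j-Ax^j\|\le(\sqrt{80\Lambda}+2)\,t\le50\Lambda t .$$
They need not be private, but Lemma A.3 does not require that. Applying it with every $t_j=t$ gives
$$N\log\frac{6\lambda}t\ge(N+1)\log\frac1{\Lambda^6t}.$$
Consequently $a_L=t^2\ge(6\lambda\Lambda^6)^{-2(N+1)}$. By (8), $a_L\le(CK)^{N+1}/R$. Therefore
$$C\ge\frac{R^{1/(N+1)}}{36\lambda^2\Lambda^{12}K}\ge\frac{R^{1/(N+1)}}{(\lambda K)^2}.$$

*Upper bound.* Use Algorithm 1 with $T=0$ and $b_j=\gamma(1)R^{j/(N+1)}$ for $j=1,\dots,N$. A target served by a stored model has risk at most $15R^{1/(N+1)}\gamma(\varepsilon)$. Any other target has $\gamma(\varepsilon)>R^{-1/(N+1)}$, and the zero model has risk at most one. ∎
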